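# How Wide Must a Jointly Trained Autoencoder Be? A Sharp Threshold at $d\sqrt n$

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Wong and Hegde proved that gradient descent on both layers of a two-layer ReLU autoencoder converges at the rate predicted by the neural tangent kernel. For $n$ well-conditioned samples in $\mathbb R^d$, their theorem needs width of order $nd$. We show that the correct order is $d\sqrt n$, up to logarithmic factors.

1. Above this width, the kernel rate holds for every well-conditioned data set.
2. Below it, the kernel rate fails on data whose Gram matrix is $I+o(1)$. Training switches off almost every neuron on one sample, and the loss stays above $1/4$ for polynomially longer than the kernel predicts.

The failure is not visible at initialization, where the kernel is well conditioned. It is caused by a second-order drift of the encoder weights, which we compute.

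## 1 Introduction

A sufficiently wide network trained by gradient descent behaves like a linear model, and its loss decays at a rate set by the neural tangent kernel (NTK) [1, 2, 3]. Nguyen, Wong and Hegde [4] established this for two-layer ReLU autoencoders. When both layers are trained, they require width
$$m\ge C\,\frac{nd\,\lambda_n^3}{\lambda_0^4\delta^2}.$$
Here $\lambda_n$ and $\lambda_0$ measure the conditioning of the data, and $\delta$ is the failure probability. They regard the factor $d$ as the natural price of having $d$ outputs.

Nothing at initialization suggests that so much width is needed. Width $2d$ represents the identity map exactly. On well-conditioned data, width $\widetilde O(d)$ already makes the initial kernel well conditioned. One might therefore expect the factor $n$ to be an artifact of the proof. We show that a factor $\sqrt n$ can be removed, and no more.

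**Our contributions.** We keep the architecture, initialization, data assumptions and convergence rate of [4].

1. We construct nearly orthonormal data sets, with $n\le d$, on which the conclusion of the joint-training theorem of [4] is false at width $d\sqrt n/\mathrm{polylog}$.
2. We prove that conclusion for arbitrary data at width $d\sqrt n\,(\lambda_n\log m/\lambda_0)^{C}$.

Our lower bound concerns the rate. It exhibits a plateau of polynomial length, and we do not prove that the plateau lasts forever. We also do not optimize the power of $\lambda_n/\lambda_0$, so the bound of [4] may be better for badly conditioned data.

**Techniques.** We use two standard devices: counting the activations that change sign [2], and comparing with a linearized model [3]. Three further observations give the exponent $1/2$.

(i) Fitting one sample moves a neuron's preactivation on that sample by about $\sqrt{d/m}$, with a random sign. The movement also has a positive mean of order $d/m$. Over $n$ orthonormal samples, these means shift the encoder weights by a common vector of length about $d\sqrt n/m$. A sample that leans against this vector gets switched off.

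(ii) The residual has Frobenius norm about $\sqrt n$, but after a short transient its linearization has spectral norm $\widetilde O(1)$. Only the difference between the two needs to be measured in Frobenius norm.

(iii) The movement of the preactivations splits into a part with small entries and a part with small Frobenius norm, and training preserves this splitting.

Corrections of order $1/m$ to kernel dynamics were studied for smooth networks in [5]. One contribution to the mean in (i) is a self-interaction, like the Onsager term of mean-field theory. The splitting in (iii) is in the spirit of Kashin representations [6].

## 2 Overview of main results

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The entrywise product $\circ$ is applied after ordinary matrix products. The all-ones vector and matrix are $\mathbf 1$ and $J$, and $e_j$ is a standard basis vector. The letters $C,c$ denote positive absolute constants. We put $\ell=\log m$ and assume that $m$ exceeds an absolute constant.

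### 2.1 Two-layer autoencoders

Let $\phi(z)=\max(z,0)$, and let $X\in\mathbb R^{d\times n}$ have columns $x_1,\dots,x_n$. With encoder and decoder $W,A\in\mathbb R^{d\times m}$, the reconstructions and the loss are
$$U=\frac1{\sqrt{md}}A\phi(W^\top X),\qquad L=\frac12\|X-U\|_F^2 .$$
The entries of $W_0$ are standard Gaussian, those of $A_0$ are uniform signs, and all are independent. We run gradient descent on $(W,A)$ with step size $\eta$, taking $\phi'(z)=\mathbb 1\{z\ge0\}$. Put $\Gamma=X^\top X$ and $\lambda_n=\|\Gamma\|$.

**Assumption 1.** Each $x_j$ is a unit vector. In particular, $n\le\lambda_nd$.

**Assumption 2.** For $z\sim\mathcal N(0,\Gamma)$, the matrices $G=\Gamma\circ\mathbb E\,\phi'(z)\phi'(z)^\top$ and $\mathbb E\,\phi(z)\phi(z)^\top$ are positive definite. The smaller of their least eigenvalues is $\lambda_0$.

### 2.2 Learning dynamics

The conclusion of [4, Theorem 6.2] is
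$$\|X-U_k\|_F^2\le\Big(1-\frac{\eta\lambda_0}{2d}\Big)^k\|X-U_0\|_F^2\qquad\text{for all }k.\tag{2.1}$$
Both of our theorems cover every $\eta\le d/(3n)$, which includes the step size used there.

**Theorem 2.1 (Informal version of Theorem 4.1).** *If $\lambda_n/\lambda_0=O(1)$ and $m\ge d\sqrt n\,\ell^C$, then (2.1) holds with high probability. In particular, the loss drops below $1/4$ within $O(\ell)\,d/\eta$ steps.*

**Theorem 2.2 (Informal version of Theorem 5.1).** *Let $n\le d$ and $dn^{1/2-c}\le m\le d\sqrt n/\ell^C$. There are data with $\lambda_n\le2$ and $\lambda_0\ge1/5$ on which, with high probability, the loss is at least $1/4$ for $n^c\,d/\eta$ steps. In particular, (2.1) fails.*

**Comparisons with existing work.** Table 1 lists bounds for jointly trained ReLU networks with $d$ outputs.

| Reference | Setting | Sufficient width | Necessary width |
|---|---|---|---|
| Zou and Gu [7] | separated data, different initialization | $n^8d$ | – |
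| Nguyen, Wong and Hegde [4] | this model | $nd$ | – |
| Polaczyk and Cyranka [8] | random data, $d\le n$, LeCun initialization | $n^{5/4}d^{1/2}$ | – |
| This work | this model, rate (2.1) | $d\sqrt n$ | $d\sqrt n$ |

*Table 1. Logarithms and conditioning factors are omitted.*

Sharper width bounds than those of [2] are known for scalar outputs [9, 10, 11], and [11] also gives lower bounds in terms of a classification margin. The closest work on nearly orthogonal data is by Dana, Bach and Pillaud-Vivien [12]. For scalar outputs and another initialization, they show that logarithmic width suffices when $\|\Gamma-I\|\le c/\sqrt n$. We know of no earlier lower bound on the width needed for (2.1) that is superlinear in $n+d$.

## 3 The Neural Tangent Kernel at Finite Width

Put
$$h=\frac\eta d,\qquad \tau=\sqrt{\frac dm},\qquad \omega=\tau\sqrt n,\qquad \chi=\tau\omega=\frac{d\sqrt n}{m}.$$
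Step $k$ takes place at time $kh$, and $\int_k y$ abbreviates $h\sum_{i<k}y_i$.

We write $a\lesssim b$ for $a\le\Lambda^Cb$, where $\Lambda\ge\lambda_n\ell$ is specified in each section. For a matrix or vector $Q$ with an index that runs over the neurons, we use the normalized norms
$$[Q]=\|Q\|/\sqrt m,\qquad [Q]_F=\|Q\|_F/\sqrt m .$$
The symbols $O_\infty(a)$, $O_{\rm op}(a)$ and $O_F(a)$ denote arrays whose largest entry, spectral norm and Frobenius norm, respectively, are $\lesssim a$. *The last two refer to normalized norms whenever the array has a neuron index.*

Let $Z_k=W_k^\top X$, $\Phi_k=\phi(Z_k)$, $\Sigma_k=\phi'(Z_k)$ and $E_k=X-U_k$. Then $U_k=A_k\Phi_k/(m\tau)$, and gradient descent reads
$$Z_{k+1}=Z_k+h\tau(\Sigma_k\circ A_k^\top E_k)\Gamma,\qquad A_{k+1}=A_k+h\tau E_k\Phi_k^\top .\tag{3.1}$$
Let $\widetilde\Sigma_k$ hold the difference quotients of $\phi$ between $Z_k$ and $Z_{k+1}$, with $\widetilde\Sigma_k=\Sigma_k$ where these coincide. Put $\Psi_k=\Phi_k/\sqrt m$ and $H_k=\Psi_k^\top\Psi_k$. We obtain the exact recursion
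$$E_{k+1}=E_k-hE_kH_k-h\mathcal G_kE_k,\qquad
\mathcal G_kD=\frac1mA_{k+1}\big(\widetilde\Sigma_k\circ(\Sigma_k\circ A_k^\top D)\Gamma\big).\tag{3.2}$$
At initialization, define
$$\mathcal LD=(\Sigma_0\circ A_0^\top D)\Gamma,\qquad \mathcal GD=\frac1mA_0(\Sigma_0\circ\mathcal LD).$$
Let $F^s$ be the indicator matrix of the entries where $|Z_0|\le s$.

**Lemma 3.1.** *Let Assumption 1 hold and $m\ge\max(n,d)$. With probability at least $1-m^{-2}$, the following hold for all $D\in\mathbb R^{d\times n}$, $x\in\mathbb R^d$ and $s\in[\tau^2,1]$.*

*(a) $[A_0]\le C$, and any $a$ columns of $A_0$ form a matrix of norm $\lesssim\sqrt{d+a}$. Also $A_0^\top x=O_\infty(\|x\|)+O_F(\tau\|x\|)$. The columns of $\Psi_0$ have norm at most $1$, and $U_0=B_0\Psi_0$ with $\|B_0\|\lesssim1$. Hence $\|E_0\|_F\lesssim\sqrt n$.*

*(b) Each column of $F^s$ has $\lesssim ms$ ones. Every $R$ supported on $F^s$ satisfies*
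$$\tfrac1m\|A_0R\|_F\lesssim\sqrt s\,[R]_F,\qquad [R]\lesssim\sqrt s\,[R]_F+\|R\|_\infty,$$
$$R\Gamma=\|R\|_\infty\big(O_\infty(1)+O_F(s\sqrt n)\big).$$

*(c) $\|\mathcal GD-DG\|_F\lesssim\tau\|D\|_F$.*

*(d) $[\Sigma_0\circ\mathcal LD]\lesssim\|D\|+\tau\|D\|_F$.*

*(e) $\mathcal LD=Q+O_F(\tau\|D\|_F)$, where $|Q_{rj}|\le\beta_j$ for some $\beta\in\mathbb R^n$ with $\|\beta\|_\infty\lesssim\|D\|$ and $\|\beta\|\lesssim\|D\|_F$.*

The proof is in Appendix B. The bounds are uniform in $D$ and $R$, so they apply to matrices produced by training.

## 4 Autoencoders Above the Threshold

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, let $0<\eta\le d/(3n)$, and let*
$$m\ge d\sqrt n\,(\lambda_n\ell/\lambda_0)^{C}.$$
*Then (2.1) holds with probability at least $1-1/m$.*

In this section $\Lambda=\lambda_n\ell/\lambda_0$ and $T=20\ell/\lambda_0$, and we work on the event of Lemma 3.1. Let $K$ be a fixed power of $\Lambda$, so large that $\sqrt K$ exceeds every hidden factor below. These factors do not depend on $K$. For large $C$ we have $\chi\le K^{-20}$, and so $\tau\le K^{-10}$.

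Call step $k$ *regular* if $[A_k-A_0]\le K^{-6}$ and each column of $Z_k-Z_0$ has normalized norm at most $K^{-6}$. The second condition gives $\|H_k\|\le2n$, and hence $h\|H_k+G\|\le1$.

**Lemma 4.1.** *If steps $k$ and $k+1$ are regular, then $\|\mathcal G_kD-DG\|_F\le\|D\|_F/K$ for all $D$, and $\|E_{k+1}\|_F\le(1-h\lambda_0/2)\|E_k\|_F$.*

*Proof.* Consider an entry where $\Sigma_k$ or $\widetilde\Sigma_k$ differs from $\Sigma_0$. Either $|Z_0|\le K^{-4}$ there, or the entry has moved by at least $K^{-4}$. Each column has $\lesssim mK^{-4}$ such entries.

By Lemma 3.1(a), both $\Sigma_k\circ A_k^\top D$ and $\widetilde\Sigma_k\circ A_{k+1}^\top D$ therefore equal $\Sigma_0\circ A_0^\top D+O_F(K^{-2}\|D\|_F)$. Since
$$\langle D',\mathcal G_kD\rangle=\tfrac1m\big\langle\widetilde\Sigma_k\circ A_{k+1}^\top D',\ (\Sigma_k\circ A_k^\top D)\Gamma\big\rangle,$$
the first assertion follows from Lemma 3.1(c). The second follows from (3.2) and $\|I-h(H_k+G)\|\le1-h\lambda_0$. ∎

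We compare $E_k$ with $\widehat E_k=E_0\Theta^k$, where $\Theta=I-h(H_0+G)$. Put
$$\alpha_k=1+\|\widehat E_k\|+\|\widehat E_k\Psi_0^\top\|^{1/2}.$$

**Lemma 4.2.** *If $kh\le T$, then $\int_k\alpha^2\lesssim1$.*

*Proof.* Since $H_0\preceq H_0+G$, both $\|\Psi_0\Theta^k\|^2$ and $\|\Psi_0\Theta^k\Psi_0^\top\|$ are at most
$$\max_{0\le u\le3n}u(1-hu)^k\le\min\big(3n,1/(kh)\big).$$
As $E_0=X-B_0\Psi_0$, we get $\alpha_k^2\lesssim1+\min(3n,1/(kh))$. Summing costs a factor $O(T+\log(nT))$. ∎

Let $\delta_k=E_k-\widehat E_k$ and $\mathcal E_k^2=\|\delta_k\|_F^2+\int_k\|\delta\Psi^\top\|_F^2$.

**Lemma 4.3.** *For $kh\le T$,*
$$\mathcal E_k\le K^{3/2}\omega,\qquad Z_k-Z_0=Z'+Z''\ \text{ with }\ \|Z'\|_\infty\le K\tau,\quad [Z'']_F\le K^2\chi.\tag{4.1}$$
*Moreover, step $k$ is regular, even with $K^{-7}$ in place of $K^{-6}$.*

*Proof.* The case $k=0$ is trivial. Assume (4.1) up to step $k$. For $i\le k$ we then have $\|\Psi_i-\Psi_0\|_F\le2K\omega$ and $h\|H_i\|\le1$.

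*The decoder.* In (3.1), write $E\Psi^\top=\widehat E\Psi_0^\top+\widehat E(\Psi-\Psi_0)^\top+\delta\Psi^\top$. Use Lemma 4.2, Cauchy–Schwarz and $h\|\delta_k\Psi_k^\top\|_F^2\le\|\delta_k\|_F^2$. For $i\le k+1$ this gives
$$A_i-A_0=A'+A'',\qquad [A']\lesssim\tau,\quad \operatorname{rank}A'\le n,\quad [A'']_F\lesssim K^{3/2}\chi.\tag{4.2}$$
In particular, $[A_i-A_0]_F\lesssim\omega$.

*The encoder.* Fix $i\le k$, and put $D=\widehat E_i/\alpha_i$ and $s=2K\tau$. Since $\|D\|\le1$, Lemma 3.1(a) gives $A_i^\top D=O_\infty(1)+O_F(\omega)$.

An entry outside $F^s$ can change sign only if $|Z''|\ge K\tau$ there. The indicator of such entries is $O_F(K\omega)$. Therefore
$$V:=(\Sigma_i\circ A_i^\top D)\Gamma=\mathcal LD+R\Gamma+O_F(K\omega),$$
where $R=O_\infty(1)$ is supported on $F^s$. By Lemma 3.1(b) and (e), $V=O_\infty(1)+O_F(K\omega)$. Summing (3.1), including the contribution of $\delta_i$, we get
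$$Z_{k+1}-Z_0=O_\infty(\tau)+O_F(K^{3/2}\chi).$$
This proves the second part of (4.1) at step $k+1$. Together with (4.2), it also proves regularity.

*The kernel applied to $D$.* We claim that
$$\|\mathcal G_iD-DG\|_F\lesssim K\omega.\tag{4.3}$$
Counting sign changes as above,
$$\widetilde\Sigma_i\circ V=\Sigma_0\circ\mathcal LD+\Sigma_0\circ R\Gamma+R'+O_F(K\omega),\tag{4.4}$$
where $R'=O_\infty(1)$ is supported on $F^s$. We must multiply this by $A_{i+1}/m=(A_0+A'+A'')/m$.

Take $A_0$ first. The first term of (4.4) gives $DG+O_F(\omega)$ by Lemma 3.1(c). The last two give $O_F(K\omega)$ by (a) and (b). For the second, test against $D'$ with $\|D'\|_F=1$ and apply (e):
$$\tfrac1m|\langle D',A_0(\Sigma_0\circ R\Gamma)\rangle|=\tfrac1m|\langle\mathcal LD',R\rangle|\lesssim s\|\beta\|_1+\tau[R]_F\lesssim K\omega .$$

The contribution of $A'$ is at most $[A'][V]_F\lesssim\omega$.

For $A''$, we show that (4.4) is $O_{\rm op}(1+K\omega)$. The first term is covered by (d), and the third by (b), which gives $[F^s]\lesssim1+K\omega$. For the second, take a unit vector $y$ and set $D'=e_1y^\top$. The entries of $A_0$ are signs, so coordinate $r$ of $(\Sigma_0\circ R\Gamma)y$ is $\pm\sum_jR_{rj}(\mathcal LD')_{rj}$. By (e), this vector has normalized norm
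$$\lesssim[F^s]\,\|\beta\|+\tau\sqrt n\lesssim1+K\omega.$$
Thus $A''$ contributes $\lesssim K^{3/2}\tau\omega(1+K\omega)\le\omega$, and (4.3) follows.

*The energy.* Subtracting the two recursions gives
$$\delta_{i+1}=\delta_i-h\delta_i(H_i+G)-h\mathcal B_i\Psi_i-h\mathcal C_i,$$
where
$$\mathcal B_i=\widehat E_i(\Psi_i-\Psi_0)^\top,\qquad \mathcal C_i=\widehat E_i\Psi_0^\top(\Psi_i-\Psi_0)+\mathcal G_iE_i-E_iG .$$
We have $\|\mathcal B_i\|_F\lesssim\alpha_iK\omega$. By (4.3), and Lemma 4.1 applied to $\delta_i$, we also have $\|\mathcal C_i\|_F\lesssim\alpha_i^2K\omega$.

Stack $\Psi_i$ and $G^{1/2}$ into a matrix $S$, so that $h\|S\|^2\le1$, and pad $\mathcal B_i$ with zeros. Expanding the square gives
$$\|\delta_i-h(\delta_iS^\top+\mathcal B_i)S\|_F^2\le\|\delta_i\|_F^2-h\|\delta_iS^\top\|_F^2+h\|\mathcal B_i\|_F^2 .$$
Hence $\mathcal E_{i+1}\le(\mathcal E_i^2+h\|\mathcal B_i\|_F^2)^{1/2}+h\|\mathcal C_i\|_F$. By Lemma 4.2,
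$$\mathcal E_{k+1}\le\Big(\int_{k+1}\|\mathcal B\|_F^2\Big)^{1/2}+\int_{k+1}\|\mathcal C\|_F\lesssim K\omega .$$
This is at most $K^{3/2}\omega$. ∎

*Proof of Theorem 4.1.* Lemmas 4.1 and 4.3 give contraction up to time $T$, by which point $\|E_k\|_F\lesssim m^{-10}\sqrt n$. A regular step moves $A$ and $Z$ by $O_F(h\sqrt n\|E_k\|_F)$. So while contraction continues, the total further movement is $\lesssim m^{-9}\le\tau$. By induction all steps are regular, and Lemma 4.1 gives (2.1). ∎

## 5 Autoencoders Below the Threshold

### 5.1 The data set

Let $n\le d$, $N=n-1$ and $\rho=\ell/(\tau^2\sqrt N)\le2\ell/\chi$. Define
$$x_j=e_j\quad(j\le N),\qquad x_n=-\frac{\rho}{\sqrt N}\sum_{j\le N}e_j+\sqrt{1-\rho^2}\,e_n.\tag{5.1}$$
Then $\|\Gamma-I\|=\rho$. Both matrices in Assumption 2 dominate $\Gamma/4$. For the first, this follows from the Schur product theorem. For the second, it follows from the orthogonal splitting $\phi(z)=z/2+|z|/2$. Thus $\lambda_n\le2$ and $\lambda_0\ge1/5$ once $\rho\le1/5$.

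**Theorem 5.1.** *There are absolute constants $C,c>0$ with the following property. Let $n\le d$, let $0<\eta\le d/(3n)$, and suppose that*
$$\ell^C\le \frac{d\sqrt n}{m}\le n^c.$$
*On the data (5.1), with probability at least $1-1/m$, the loss is at least $1/4$ at every step with $kh\le n^c$. Moreover, whenever $3\le kh\le n^c$, the reconstruction of $x_n$ has norm at most $n^{-1/10}$, and at most $mn^{-1/3}$ neurons are active on $x_n$.*

**Remark 5.1.** Smaller widths are covered by using fewer samples. For any $m$ with $d\ell^{C'}\le m\le d\sqrt n/\ell^C$, where $C'$ is a large constant, apply the theorem with $\lceil(\ell^Cm/d)^2\rceil\le n$ samples.

From now on, $X,Z,\Phi,\Sigma,E$ contain *only the first $N$ columns*, and Lemma 3.1 is applied to these orthonormal samples. There $\Gamma=I$ and $G=I/2$. For the last sample, put
$$\zeta_k=W_k^\top x_n,\qquad \psi_k=\phi(\zeta_k),\qquad f_k=x_n-A_k\psi_k/(m\tau).$$
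With $Y_k=\tau\int_k\Sigma\circ A^\top E$ and $b_k=\tau\int_k\phi'(\zeta)\circ A^\top f$, the recursion (3.1) becomes
$$\begin{gathered}
Z_k=Z_0+Y_k-\tfrac{\rho}{\sqrt N}\,b_k\mathbf 1^\top,\qquad
\zeta_k=\zeta_0-\tfrac{\rho}{\sqrt N}\,Y_k\mathbf 1+b_k,\\
A_k=A_0+\tau\int_k(E\Phi^\top+f\psi^\top).
\end{gathered}\tag{5.2}$$

### 5.2 The drift

Let $p=1/\sqrt{2\pi}$, $\kappa=1-p^2$ and $\nu=\kappa+\frac12$. The entries of $P=\Phi_0-pJ$ are independent and centered, with variance $\kappa-\frac12$. Define
$$E^\circ=X-\frac{A_0P}{m\tau},\qquad V_1=A_0^\top E^\circ,\qquad V_2=PE^{\circ\top}E^\circ,$$
$$\widehat Y(g)=\Sigma_0\circ\max(\tau gV_1,-Z_0),$$
where the maximum is entrywise. The time dependence is described by
$$\epsilon_k=(1-h\kappa)^k,\qquad g_k=\int_k\epsilon=\frac{1-\epsilon_k}\kappa,\qquad q_k=\frac p2\,g_k(\nu g_k-1).$$
We have $|q_k|\le0.15$. If $kh\ge3$, then $g_k\ge1$ and $q_k\ge1/15$.

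We will show that $Y_k$ is close to $\tau^2q_kJ$ in spectral norm. Three effects make up $q_k$:

- A neuron reacts to its own initial output, which contributes $-pg_k/2$.
- A decreasing preactivation stops at zero, which contributes $p\nu g_k^2/4$.
- The decoder aligns with the residual, which contributes another $p\nu g_k^2/4$.

The next lemma, proved in Appendix C, supplies these numbers.

**Lemma 5.1.** *With probability at least $1-m^{-2}$, the following hold.*

*(a) $[P]\le C$, $\|P^\top P/m-(\kappa-\frac12)I\|\lesssim\tau$ and $\|P^\top\mathbf 1\|\lesssim m\tau$. Also $\|E^\circ\|\lesssim1$, $\|E^\circ\|_F\ge\sqrt N$ and $V_1=O_\infty(1)$.*

*(b) $V_2=O_\infty(1)+O_F(\omega)$ and $\Sigma_0\circ V_2=\frac{p\nu}2J+O_{\rm op}(\omega)$. Also $\frac1m\|A_0(\Sigma_0\circ V_2)\|_F\lesssim\omega$.*

*(c) For all $0\le g\le2$,*
$$\widehat Y(g)=\tau^2\Big(\frac{p\nu g^2}4-\frac{pg}2\Big)J+O_{\rm op}(\tau)+O_F(\tau\chi).$$

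*(d) $[\zeta_0]\le2$ and $\|\zeta_0\|_\infty\le C\sqrt\ell$. For $|t|\le\ell$, let $\psi^\perp$ be $\phi(\zeta_0-t\mathbf 1)$ with its mean subtracted. Then $\|A_0\psi^\perp\|\lesssim m\tau$ and $\|P^\top\psi^\perp\|\lesssim m\rho$.*

We also need to follow a single preactivation through the kink of the ReLU.

**Lemma 5.2.** *Let $y_0=o_0=0$ and*
$$y_{i+1}=y_i+\phi'(z+y_i+o_i)(h_iv+w_i),\qquad h_i\ge0 .$$
*Take sums over $i<k$. Suppose that $|v|\sum h_i\le s_1$ and $\sum|w_i|+\max|o_i|+|v|\max h_i\le\Delta$. Put $\hat y=\phi'(z)\max(v\sum h_i,-z)$. Then each of $y_k$ and $\phi(z+y_k)-\phi(z)$ equals $\hat y+\phi'(z)\sum w_i+R$, for some $R$ with*
$$|R|\le3\Delta\,\mathbb 1\{|z|\le s_1+\Delta\}+s_1\mathbb 1\{|z|\le\Delta\}.\tag{5.3}$$

*Proof.* If $|z|>s_1+\Delta$, no sign changes and $R=0$. In general $\phi(z+\hat y)=\phi(z)+\hat y$, so it suffices to show that $|y_k-\hat y|\le2\Delta+s_1\mathbb 1\{|z|\le\Delta\}$.

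Let $\sigma_i=\phi'(z+y_i+o_i)$ and $t_i=v\sum_{j<i}\sigma_jh_j$, so that $|y_k-t_k|\le\Delta$. Both $t_k$ and $\hat y$ lie between $0$ and $v\sum h_i$. This settles the case $|z|\le\Delta$.

If $z<-\Delta$, all $\sigma_i$ are $0$. If $z>\Delta$ and $v\ge0$, all $\sigma_i$ are $1$. In both cases $t_k=\hat y$.

Finally, let $z>\Delta$ and $v<0$. A step with $\sigma_i=1$ leaves $t_{i+1}\ge-z-\Delta$, so $t_k\ge\hat y-\Delta$. If all $\sigma_i$ are $1$, then $t_k\le\hat y$. If some $\sigma_i=0$, then $t_k\le t_i\le-z+\Delta\le\hat y+\Delta$. ∎

### 5.3 Gradient descent

We work on the events of Lemmas 3.1 and 5.1. We run one induction twice, first with horizon $T=3$ and then with $T=n^c$.

In each run $\Lambda=\ell T$. Let $\theta$ be a fixed power of $\Lambda$ that exceeds every hidden factor below, and put $M=\theta^{12}$. The hidden factors do not depend on $\theta$. We take $c$ so small that $\tau\le n^{-1/5}$ and
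$$\text{every power of }\theta\chi\text{ that occurs below is at most }\tau^{-1/10}.\tag{5.4}$$

Define $p_k=p+\tau^2q_k$, and define $Q_k$ by $\Phi_k=P+Q_k+p_kJ$. Put $\mu_k=E_k\mathbf 1$. We prove that for $kh\le T$,
$$\begin{gathered}
E_k=\epsilon_kE^\circ+D_k+D_k',\qquad \|D_k\|\le\theta,\qquad\|D_k\|_F\le\theta\omega,\\
\int_{k+1}\|D'\|_F\le M\chi,\qquad\int_{k+1}\|\mu\|\le\theta\chi,
\end{gathered}\tag{5.5}$$
$$[Q_k]\le\sqrt\tau,\qquad\|f_k\|\le\chi,\qquad[\psi_k]\le\ell.\tag{5.6}$$
Assume these statements for all indices below $k$. Nothing is assumed when $k=0$. It follows that
$$\int_k\|E\|\lesssim M\chi,\qquad\int_k\|E\|_F\lesssim\sqrt n.\tag{5.7}$$
Each claim below is stated for $k$ and holds equally for all earlier indices.

**Claim 5.1.** *We have $[A_k-A_0]\lesssim M\tau\chi$, $[b_k]\lesssim\tau\chi$ and $[Q_k]_F\lesssim\omega$. Moreover,*
$$A_k-A_0=\tau\int_kE(P+Q)^\top+O_F(\theta\tau\chi)=\tau g_kE^\circ P^\top+O_F(\theta\chi).$$

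*Proof.* The terms of (5.2) omitted in the first equality are $p_i\mu_i\mathbf 1^\top$ and $f_i\psi_i^\top$. They are bounded by (5.5) and (5.6). The bound on $[A_k-A_0]$ then follows from (5.7), and so $[A_k]\le C$.

Consequently $[b_k]\le C\tau\int_k\|f\|\lesssim\tau\chi$ and $[Y_k]_F\lesssim\omega$. These give $[Q_k]_F\lesssim\omega$. For the second equality,
$$\int_k\big(\epsilon E^\circ Q^\top+(D+D')(P+Q)^\top\big)=O_F(\theta\omega).\qquad∎$$

**Claim 5.2.** *Both $Y_k-\tau^2q_kJ$ and $Q_k$ are $O_{\rm op}(M\tau\chi)$. In particular, $[Q_k]\le\sqrt\tau$. Moreover,*
$$\frac1{m\tau}A_0\big(\Phi_k-\Phi_0-\widehat Y(g_k)\big)=\frac12\int_k(D+D')+O_F(M\chi/\theta).\tag{5.8}$$

*Proof.* For $i<k$, put $\Omega_i=A_i^\top E_i-\epsilon_iV_1$. Claim 5.1 gives
$$\Omega_i=A_0^\top(D_i+D_i')+\tau g_i\epsilon_iV_2+\Omega_i',\qquad\int_k[\Omega']_F\lesssim\theta^2\chi.\tag{5.9}$$
Here we used the second expression for $A_i-A_0$ against $\epsilon_iE^\circ+D_i$, and its spectral bound against $D_i'$.

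Apply Lemma 5.2 to each entry $(r,j)$, with
$$h_i=h\tau\epsilon_i,\qquad v=(V_1)_{rj},\qquad w_i=h\tau(\Omega_i)_{rj},\qquad o_i=-\rho\,(b_i)_r/\sqrt N .$$
We may take $\tau\le s_1\lesssim\tau$. Split the columns of $A_0^\top D_i$ by Lemma 3.1(a), split $V_2$ by Lemma 5.1(b), and note that $h\le\tau$. We may then take $\Delta_{rj}=\Delta_j'+\Delta_{rj}''$, where $\Delta'_j\lesssim\tau^2+\tau\int_k\|De_j\|$ and
$$\|\Delta'\|_\infty\lesssim\theta\tau,\qquad\|\Delta'\|\lesssim\theta\chi,\qquad[\Delta'']_F\lesssim M\tau\chi .$$
Since $\rho[b_k]\lesssim\tau$, each of $Y_k$ and $\Phi_k-\Phi_0$ has the form
$$\widehat Y(g_k)+\tau\Sigma_0\circ\int_k\Omega+R+O_F(\tau),\tag{5.10}$$
where $R$ obeys (5.3) entrywise. We show that
$$[R]\lesssim M\tau\chi,\qquad\tfrac1m\|A_0R\|_F\lesssim M\tau\chi/\theta.\tag{5.11}$$

Let $s_2=\theta^2\tau\ge2(s_1+\|\Delta'\|_\infty)$. First consider the entries with $|Z_0|>s_2$. If $R\ne0$ at such an entry, then $\Delta''\ge|Z_0|/2$ and $|R|\le6\Delta''$. This part of $R$ is therefore $O_F(M\tau\chi)$. Each of its nonzero entries has $|Z_0|\le\sqrt\tau$ or $\Delta''\ge\sqrt\tau/2$, so each column contains $\lesssim m\sqrt\tau$ of them. By Lemma 3.1(a), multiplication by $A_0/m$ gains a factor $\tau^{1/4}$. So this part satisfies (5.11).

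Split the remaining entries dyadically. Let $s_0=\sqrt M\tau^2$, and let $R_{s_0}$ be the part with $|Z_0|\le s_0$. For $s=2s_0,4s_0,\dots$, let $R_s$ be the part with $s/2<|Z_0|\le\min(s,s_2)$. From $|R|\le3\Delta+s_1$ we get
$$\sqrt{s_0}\,[R_{s_0}]_F\lesssim\theta\tau s_0\sqrt n+\sqrt{s_0}\,M\tau\chi\lesssim\theta\sqrt M\tau\chi .$$
For $s>s_0$, (5.3) gives $|R_s|\le C(s_2/s)\Delta$. Hence
$$\sqrt s\,[R_s]_F\lesssim s_2\Big(\theta\chi+\frac{M\tau\chi}{\sqrt{s_0}}\Big)\lesssim\theta^2M^{3/4}\tau\chi=M\tau\chi/\theta .$$
The second bound in (5.11) now follows from Lemma 3.1(b). For the first, remove from each entry an amount of at most $3\Delta''$, so that what is left has size at most $3\Delta'+s_1\lesssim\theta\tau$. The removed part is $O_F(M\tau\chi)$, and Lemma 3.1(b) applies to the rest.

Now substitute (5.9) into (5.10). By Lemma 3.1(d),
$$\tau\Sigma_0\circ A_0^\top\int_k(D+D')=O_{\rm op}(M\tau\chi).$$
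Also $\int_kg\epsilon=g_k^2/2+O(h)$. So the multiples of $J$ in Lemma 5.1(b) and (c) add up to $\tau^2q_kJ$, within the stated error. This proves the spectral bounds.

Finally, multiply (5.10) by $A_0/(m\tau)$. Lemma 3.1(c), the last bound of Lemma 5.1(b), and (5.11) give (5.8). ∎

**Claim 5.3.** *Statement (5.5) holds at step $k$, and $\|A_k\mathbf 1\|\lesssim m\tau$.*

*Proof.* We treat the direction $\mathbf 1$ first. Put $\varphi_i=\Phi_i\mathbf 1/N$. For $i\le k$ we have $[\varphi_i-p_i\mathbf 1]\le C/\sqrt N\le\tau$. By Lemma 5.1(a), the vector $\Phi_i^\top\varphi_i/m$ is within distance $\lesssim\sqrt\tau$ of $a_i\mathbf 1$, for a scalar $a_i\in[0.1,1]$. Now
$$\mu_{i+1}=\mu_i-\frac{hN}m(E_i\Phi_i^\top+f_i\psi_i^\top)\varphi_i-\frac1{m\tau}A_{i+1}(\Phi_{i+1}-\Phi_i)\mathbf 1 .$$
The last term has norm at most $Ch\sqrt N(\|E_i\|_F+\|f_i\|)$. Thus, for $i<k$,
$$\|\mu_{i+1}\|\le\Big(1-\frac{hN}{10}\Big)\|\mu_i\|+hNr_i,\qquad r_i\lesssim\sqrt\tau\|E_i\|+\frac{\|E_i\|_F}{\sqrt N}+\chi .$$
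By (5.7), the first two terms of $r_i$ have time integral $\lesssim1$. Since $\|\mu_0\|\lesssim N$, we obtain
$$\int_{k+1}\|\mu\|\lesssim\chi,\qquad\|\mu_k\|\lesssim N.$$
The identity $A_k\varphi_k/(m\tau)=(X\mathbf 1-\mu_k)/N$ now gives $\|A_k\mathbf 1\|\lesssim m\tau$.

For the other directions, let $\Pi=I-\mathbf 1\mathbf 1^\top/N$. Since $J\Pi=0$,
$$E_k\Pi=E^\circ\Pi-\frac1{m\tau}\big((A_k-A_0)(P+Q_k)+A_0(\Phi_k-\Phi_0)\big)\Pi.\tag{5.12}$$
Call a matrix *admissible* if it is both $O_{\rm op}(1)$ and $O_F(\omega)$.

The matrix $(P+Q_i)^\top(P+Q_k)/m-(\kappa-\frac12)I$ is both $O_{\rm op}(\sqrt\tau)$ and $O_F(\omega)$. Multiplying it by $\epsilon_iE^\circ+D_i$ gives an admissible matrix, by (5.4). So Claim 5.1 shows that $(A_k-A_0)(P+Q_k)/(m\tau)$ equals $(\kappa-\frac12)\int_kE$, plus an admissible matrix, plus $O_F(\theta\chi)$.

Next, $\widehat Y(g_k)-\tau g_k\Sigma_0\circ V_1$ is bounded by $s_1$ and supported on $F^{s_1}$. By Lemma 3.1(b) and (c),
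$$\Big(\frac1{m\tau}A_0\widehat Y(g_k)-\frac{g_k}2E^\circ\Big)\Pi=O_F(\omega).$$
By Lemma 5.1(c), this matrix is also $O_{\rm op}(1)+O_F(\chi)$. It is therefore admissible up to $O_F(\chi)$.

Combining these facts with (5.8) and (5.12), we find
$$E_k\Pi+\kappa\int_kE\Pi=E^\circ\Pi+\Xi_k,$$
where $\Xi_k$ is an admissible matrix plus $O_F(M\chi/\theta)$. The solution of this recursion is
$$E_k\Pi=\epsilon_kE^\circ\Pi+\Xi_k-h\kappa\sum_{i<k}\epsilon_{k-1-i}\,\Xi_i.\tag{5.13}$$
The weights in the sum total at most $1$. Let $D_k$ collect the admissible parts, and let $D_k'=E_k-\epsilon_kE^\circ-D_k$. Since $E_k=E_k\Pi+\mu_k\mathbf 1^\top/N$ and $\|E^\circ(I-\Pi)\|_F\lesssim1$,
$$\|D_k'\|_F\lesssim M\chi/\theta+\|\mu_k\|/\sqrt N .$$
The choice of $\theta$ now gives (5.5). ∎

**Claim 5.4.** *Statement (5.6) holds at step $k$. If $kh\ge3$, the last sentence of Theorem 5.1 holds at step $k$.*

*Proof.* By Claim 5.2 and the choice of $\rho$,
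$$\zeta_k=\zeta_0-\ell q_k\mathbf 1+\xi_k+b_k,\qquad[\xi_k]\lesssim M\tau .$$
In particular $[\xi_k+b_k]\le\tau^{0.9}$, and so $[\psi_k]\le\ell$.

Suppose that $kh\ge3$. Every coordinate of $\zeta_0-\ell q_k\mathbf 1$ is then at most $C\sqrt\ell-\ell/15\le-1$. Hence $[\psi_k]\le\tau^{0.9}$, and at most $m\tau^{1.8}\le mn^{-1/3}$ neurons are active. By Lemma 3.1(a) and Claim 5.1, their decoder columns form a matrix of norm at most $\sqrt m\,\tau^{0.8}$. Therefore
$$\|A_k\psi_k\|/(m\tau)\le\tau^{0.7}\le n^{-1/10},$$
and $\|f_k\|\le2$.

Suppose that $kh<3$. It suffices to bound $f_k$ in the run with $T=3$, because the second run can reuse the bound. Write $\phi(\zeta_0-\ell q_k\mathbf 1)=\bar\psi\mathbf 1+\psi^\perp$. Then $\bar\psi\le\ell$ and $[\psi^\perp]\le[\zeta_0]\le2$. We have
$$A_k\psi_k=\bar\psi A_k\mathbf 1+A_0\psi^\perp+(A_k-A_0)\psi^\perp+A_k(\psi_k-\bar\psi\mathbf 1-\psi^\perp).$$
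Divide by $m\tau$. The first two terms then have norm $\lesssim1$, by Claim 5.3 and Lemma 5.1(d). The last has norm at most $C[\xi_k]/\tau+C\int_k\|f\|$. The third equals
$$\frac1m\int_k\big(E(P+Q)^\top\psi^\perp+f\,\langle\psi,\psi^\perp\rangle\big).$$
Its first part has norm $\lesssim M\chi(\rho+\sqrt\tau)\lesssim M$. Each $\psi_i$ is within normalized distance $3$ of a constant vector, so its second part has norm at most $6\int_k\|f\|$.

Altogether, $\|f_k\|\le\theta M+C\int_k\|f\|$ with an absolute constant $C$. Grönwall's inequality gives $\|f_k\|\le e^{3C}\theta M$. When $T=3$, this is at most a fixed power of $\ell$. It is therefore at most $\chi$ if the exponent in the hypothesis $\chi\ge\ell^C$ is large enough. ∎

*Proof of Theorem 5.1.* Claims 5.1–5.4 close the induction in both runs. For $3\le kh\le n^c$, the last sample alone contributes at least $\frac12(1-n^{-1/10})^2\ge\frac14$ to the loss. For $kh<3$ we have $\epsilon_k\ge e^{-6}$, so (5.13) gives $\|E_k\|_F\ge e^{-7}\sqrt N\ge1$. ∎

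## A Useful Facts

In the appendices, $\Lambda=\lambda_n\ell$ suffices. "With high probability" (w.h.p.) means with probability at least $1-m^{-C'}$, for any prescribed constant $C'$. A vector $\xi$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{\langle u,\xi\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$.

**Fact A.1** ([13, Chapter 4]). Let $B$ be a random $a\times b$ matrix such that $x^\top By$ is $\sigma$-sub-Gaussian for all unit $x,y$. Then $\|B\|\le C\sigma\sqrt{a+b+u}$ with probability at least $1-2e^{-u}$. If $B$ is $m\times b$ with $b\le m$, and has i.i.d. $C$-sub-Gaussian entries of variance $v$, then $\|B^\top B/m-vI\|\lesssim\sqrt{b/m}$ w.h.p.

**Fact A.2** (matrix Bernstein [14]). Let $0\preceq Y_i\preceq bI$ be independent matrices of size polynomial in $m$, with $\|\sum\mathbb EY_i\|\le a$. Then $\|\sum(Y_i-\mathbb EY_i)\|\lesssim\sqrt{ab}+b$ w.h.p. By truncation, $\|\sum Y_i\|\lesssim a+b$ w.h.p. even if the bounds $Y_i\preceq bI$ hold only w.h.p.

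**Fact A.3** (Brascamp–Lieb, in the form of [15, Theorem 1]). Let $z\sim\mathcal N(0,\Gamma)$, where $\Gamma$ has unit diagonal and norm $\lambda_n$. For nonnegative functions $f_j$,
$$\mathbb E\prod_jf_j(z_j)\le\prod_j\big(\mathbb Ef_j(z_j)^{\lambda_n}\big)^{1/\lambda_n}.$$
Together with Hoeffding's lemma, this shows that $\Sigma_0-J/2$ and $F^s-\mathbb EF^s$ are $\sqrt{\lambda_n}$-sub-Gaussian vectors in $\mathbb R^{mn}$.

**Fact A.4** (Talagrand's comparison theorem; see [16, Theorem 4.1]). Let $\xi$ be $\sigma$-sub-Gaussian and $\gamma$ standard Gaussian. Let $\mathcal M$ be a seminorm with $\mathcal M(x)\le b\|x\|$. Then $\mathcal M(\xi)\le C\sigma(\mathbb E\mathcal M(\gamma)+b\sqrt u)$ with probability at least $1-e^{-u}$.

**Fact A.5** (Efron–Stein [17, Theorem 3.1]). Let $f$ be a function of independent variables, and let $f^{(s)}$ be its value after variable $s$ is resampled. Then $\operatorname{Var}f\le\sum_s\mathbb E(f-f^{(s)})_+^2$.

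**Fact A.6** (nonuniform Berry–Esseen, due to Bikelis; see [18]). Let $\xi_i$ be independent and centered, with total variance $1$. At each $x$, the distribution function of $\sum\xi_i$ differs from the standard normal one by at most $C\sum\mathbb E|\xi_i|^3/(1+|x|^3)$.

## B Concentration at Initialization: Proof of Lemma 3.1

Write $a_r$ for column $r$ of $A_0$, and $\sigma_r$ for row $r$ of $\Sigma_0$.

**(a)** The norm bounds follow from Fact A.1 and a union bound over column sets. The $d$ largest coordinates of $A_0^\top x$ therefore have norm $\lesssim\sqrt d\|x\|$, and every other coordinate is $\lesssim\|x\|$. The squared column norms of $\Psi_0$ concentrate at $1/2$. Let $B_0$ be $A_0/\sqrt d$ times the projection onto the column space of $\Psi_0$. That space is independent of $A_0$ and has dimension at most $n\le\lambda_nd$, so $\|B_0\|\lesssim1$.

**(b)** It suffices to treat dyadic $s$. Write $\mathbb EF^s=\pi_sJ$, where $\pi_s\le s$. The column counts are binomial, so they are $\lesssim ms$. With (a) and $d\le ms$, this gives the bound on $A_0R$.

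For the spectral bound we may assume $R\ge0$. Facts A.1 and A.3 give $[F^s-\pi_sJ]\lesssim1$. So, for a set $I$ of columns, the row counts $k_r=(F^s\mathbf 1_I)_r$ satisfy $k_r\le s|I|+v_r$, with $v\ge0$ and $[v]^2\lesssim|I|$. Then
$$(R\mathbf 1_I)_r^2\le\min\big(k_r\|R_r\|^2,\ k_r^2\|R\|_\infty^2\big)\le2s|I|\,\|R_r\|^2+4v_r^2\|R\|_\infty^2,$$
where $R_r$ is row $r$. This proves the bound on the vectors $\mathbf 1_I/\sqrt{|I|}$. Every nonnegative unit vector is dominated by a sum of $O(\ell)$ such vectors, as one sees by sorting its coordinates into blocks of sizes $1,2,4,\dots$

For the last assertion, apply Fact A.4 to row $r$ of $F^s-\pi_sJ$, with
$$\mathcal M(\xi)=\sup_{\|x\|_1\le1}\Big|\sum_j\xi_j\,|(\Gamma x)_j|\Big| .$$
Here $b\le\lambda_n$, and the Sudakov–Fernique inequality gives $\mathbb E\mathcal M(\gamma)\le2\,\mathbb E\|\Gamma\gamma\|_\infty\lesssim1$. So if $\|R\|_\infty\le1$, then for all $x$,
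$$\langle\Gamma R_r,x\rangle\le\sum_jF^s_{rj}|(\Gamma x)_j|\lesssim s\sqrt n\|x\|+\|x\|_1 .$$
The right side is the support function of the sum of a Euclidean ball and a cube. By convex separation, $\Gamma R_r$ is a vector of norm $\lesssim s\sqrt n$ plus a vector with entries $\lesssim1$.

**(c)** The operator $m\mathcal G$ is the sum of the independent positive semidefinite matrices $(\Gamma\circ\sigma_r\sigma_r^\top)\otimes a_ra_r^\top$. Each has mean $G\otimes I$ and norm at most $d\lambda_n$. Apply Fact A.2. This is the argument of [4, Lemma 5.1].

**(d)** Condition on $W_0$. For unit vectors $x,y$ and $\|D\|\le1$,
$$x^\top(\Sigma_0\circ\mathcal LD)y=\sum_rx_r\,a_r^\top D\big(\sigma_r\circ\Gamma(\sigma_r\circ y)\big)$$
is $\lambda_n$-sub-Gaussian. If $D$ has rank at most $a$, write $D=D_1D_2^\top$, where each factor has $a$ columns and norm at most $1$. The displayed form is multilinear in $(x,y,D_1,D_2)$. A union bound over $1/8$-nets, of total size $\exp(C(m+a(d+n)))$, gives
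$$[\Sigma_0\circ\mathcal LD]\lesssim1+\tau\sqrt a.$$
For general $D$, group the singular values into blocks of sizes $1,2,4,\dots$ The block that starts at position $a$ has rank at most $a$ and norm at most $\min(\|D\|,\|D\|_F/\sqrt a)$.

**(e)** Put $S=\Sigma_0-J/2$, so that
$$\mathcal LD=\tfrac12A_0^\top D\Gamma+(S\circ A_0^\top D)\Gamma.$$
The first term is handled column by column by (a).

For the second, condition on $A_0$. Fix a nonempty column set $I$, and put $\beta^I_j=(\sum_{i\in I}\Gamma_{ij}^2)^{1/2}$. Then $\|\beta^I\|_\infty\le\lambda_n$ and $\|\beta^I\|\le\lambda_n\sqrt{|I|}$. Let $\mathcal M_I$ be the norm whose unit ball is
$$\{Q:\ |Q_{rj}|\le\beta_j^I\ \text{ for all }r,j\}+\{Q:\ \|Q\|_F\le\sqrt{d|I|}\}.$$
Fix $D$ supported on $I$, with columns of norm at most $1$. By (a), $A_0^\top D=V'+V''$, where both terms are supported on $I$, $\|V'\|_\infty\lesssim1$ and $\|V''\|_F\lesssim\sqrt{d|I|}$. Thus $\mathcal M_I((S\circ V'')\Gamma)\lesssim1$.

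Apply Fact A.4 to the seminorm $S\mapsto\mathcal M_I((S\circ V')\Gamma)$, for which $b\lesssim(d|I|)^{-1/2}$. Its Gaussian mean is $\lesssim1$, because entry $(r,j)$ of $(\gamma\circ V')\Gamma$ has standard deviation $\lesssim\beta_j^I$. Hence
$$\mathcal M_I\big((S\circ A_0^\top D)\Gamma\big)\lesssim1$$
with probability at least $1-e^{-Cd|I|\ell}$. Take a union bound over $I$ and over a product of $1/2$-nets for the columns, of size $5^{d|I|}$. The left side is a seminorm in $D$, so the bound extends to all such $D$.

For general $D$, let $t_0\le\|D\|$ be the largest column norm. Put the columns of norm at most $t_0/\sqrt n$ in one class, and group the others dyadically by norm. There are $O(\ell)$ classes. A class $I$ with largest norm $t$ has $t\le\|D\|$ and $t\sqrt{|I|}\le2\|D\|_F$. Summing over the classes proves (e). ∎

## C The Drift: Proof of Lemma 5.1

Recall that $N\le d$ and $\omega\ge1$. By Hoeffding's inequality, and by Fact A.1 applied to $A_0^\top$, w.h.p.
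$$[A_0]\le C,\qquad\max_{r\ne s}|\langle a_r,a_s\rangle|\lesssim\sqrt d,\qquad\max_r\Big|\frac1{md}\sum_{s\ne r}\langle a_r,a_s\rangle^2-1\Big|\lesssim\tau.\tag{C.1}$$
With $a_{rj}=\langle a_r,e_j\rangle$, the definition of $V_1$ gives
$$(V_1)_{rj}=a_{rj}+\gamma_{rj}-\tau P_{rj},\qquad\gamma_{rj}=-\frac1{\sqrt{md}}\sum_{s\ne r}\langle a_r,a_s\rangle P_{sj}.\tag{C.2}$$

**(a)** The bounds on $P$ and $\|E^\circ\|$ follow from Fact A.1. The bound on $V_1$ follows from (C.1) and (C.2). Put $\mathsf M=E^{\circ\top}E^\circ$. Given $P$, the $d$ coordinates of $A_0Pe_j/\sqrt m$ are independent and sub-Gaussian, with variance $\|Pe_j\|^2/m$. Bernstein's inequality gives $|\mathsf M_{jj}-\nu|\lesssim d^{-1/2}$. In particular, $\|E^\circ\|_F^2\ge N$.

**(b)** We have $V_2=P\mathsf M$ with $\|\mathsf M\|\lesssim1$. The splitting in Lemma 3.1(a) holds for $P$ in place of $A_0^\top$, with the same proof. This gives the first assertion. Fact A.1 gives $\|A_0\operatorname{diag}(\Sigma_0e_j)P\|\lesssim m\tau$ for each $j$, which proves the last one.

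For the middle assertion, consider the independent centered matrices
$$\mathsf K_r=(\sigma_r-\tfrac12\mathbf 1)P_r^\top-\tfrac p2I,$$
where $P_r$ is row $r$ of $P$. Distinct entries $(j,l)$ and $(j',l')$ of $\mathsf K_r$ are uncorrelated unless $(j',l')=(l,j)$. So $\mathsf K_r$, viewed as a vector, has covariance at most $CI$. Its squared length is $\lesssim N^2$ w.h.p. By Fact A.2,
$$\sum_r\langle\mathsf K_r,B\rangle^2\lesssim(m+N^2)\|B\|_F^2\qquad\text{for all }B.$$
For a unit vector $y$, coordinate $r$ of $((\Sigma_0-J/2)\circ V_2)y$ equals
$$\langle\mathsf K_r,\operatorname{diag}(y)\mathsf M\rangle+\frac p2\sum_j\mathsf M_{jj}y_j .$$
The first term has normalized norm $\lesssim1+N/\sqrt m\le2\omega$. Replacing $\mathsf M_{jj}$ by $\nu$ in the second costs $\lesssim\sqrt{N/d}\le1$. Since $[V_2]\lesssim1$, the assertion follows.

**(c)** Fix $g$, and condition on an $A_0$ that satisfies (C.1). The columns of $\widehat Y=\widehat Y(g)$ are then independent.

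*The mean.* Write $z=(Z_0)_{rj}$, $v=(V_1)_{rj}$ and $t=a_{rj}+\gamma_{rj}$. Then $t$ is independent of $z$, and
$$\widehat Y_{rj}=\phi'(z)\,\tau gv+\phi'(z)(-z-\tau gv)_+ .$$
By (C.2), the first term has mean $\tau ga_{rj}/2-\tau^2pg/2$. For $z\ge0$, the second term equals
$$\big(-(1-\tau^2g)z-\tau g(t+\tau p)\big)_+.$$
The density of $z$ is $p+O(z^2)$. Integrating over $z$ gives $\frac p2\tau^2g^2t_-^2+O(\tau^3(1+t^4))$, where $t_-=\max(-t,0)$.

By (C.1), the variance of $\gamma_{rj}$ is within $\lesssim\tau$ of $\kappa-\frac12$. The third absolute moments of its summands total $\lesssim m^{-1/2}\le\tau$. By Fact A.6, replacing $\gamma_{rj}$ by $\gamma\sim\mathcal N(0,\kappa-\frac12)$ changes $\mathbb Et_-^2$ by $\lesssim\tau$. By symmetry,
$$\mathbb E(1+\gamma)_-^2+\mathbb E(-1+\gamma)_-^2=\mathbb E(1+\gamma)^2=\nu .$$
So $\mathbb E(a_{rj}+\gamma)_-^2$ is $\nu/2$ plus a constant multiple of $a_{rj}$. Hence, for a scalar $c_g=O(\tau)$,
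$$\mathbb E\widehat Y=\tau^2\Big(\frac{p\nu g^2}4-\frac{pg}2\Big)J+c_gA_0^\top X+O_\infty(\tau^3).$$
The last two terms are $O_{\rm op}(\tau)$ and $O_F(\tau\chi)$.

*The fluctuation.* Fix $j$ and a unit vector $x\ge0$, and put $f=x^\top\widehat Ye_j$. With its explicit dependence on $Z_0$ held fixed, $\widehat Y_{rj}$ is a convex function of $(V_1)_{rj}$. Let $\partial_r\in[0,2\tau]$ be a subgradient at the current value. Resample $(Z_0)_{sj}$, and mark the new values with primes. Convexity gives
$$f-f^{(s)}\le\frac{|P_{sj}-P_{sj}'|}{\sqrt{md}}\,\big|a_s^\top A_0(x\circ\partial)\big|+4\tau x_s|(V_1')_{sj}| .$$
The vector $\partial$ does not depend on $s$, so
$$\frac1{md}\sum_s\big|a_s^\top A_0(x\circ\partial)\big|^2\le\frac{4\tau^2\|A_0\|^4}{md}\le C .$$
Since $\mathbb E\max_s|P_{sj}-P'_{sj}|^2\le C\ell$, Fact A.5 gives $\operatorname{Var}f\lesssim1$. Splitting a general $x$ into positive and negative parts shows that each column has covariance of norm $\lesssim1$.

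Each centered column has squared length $\lesssim m\tau^2=d$ w.h.p. By Fact A.2, $\|\widehat Y-\mathbb E\widehat Y\|^2\lesssim N+d$. In other words, $\widehat Y-\mathbb E\widehat Y=O_{\rm op}(\tau)$.

The entries of $\widehat Y(g)$ are $\tau\|V_1\|_\infty$-Lipschitz in $g$. A union bound over a grid of mesh $m^{-2}$ therefore covers all $g$.

**(d)** The bounds on $\zeta_0$ are standard Gaussian estimates. Fix $t$. The vector $\psi^\perp$ is independent of $A_0$ and has $[\psi^\perp]\le2$, so $\|A_0\psi^\perp\|\lesssim\sqrt{md}=m\tau$.

The vector $w=W_0^\top e_n$ is independent of $P$, and $[\zeta_0-w]\le C\rho$ w.h.p. Replacing $\zeta_0$ by $w$ changes $P^\top\psi^\perp$ by at most $Cm\rho$. After the replacement, Fact A.1 bounds its norm by $\lesssim\sqrt{mN}\le m\tau\le m\rho$. A grid of mesh $m^{-2}$ in $t$ completes the proof. ∎
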